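\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title[A short proof for the shrinking projection method]{A short convergence proof for the shrinking projection method with multivalued mappings and an equilibrium problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Eslamian's strong convergence theorem for a sequence of relatively quasi-nonexpansive multivalued mappings and an equilibrium problem. One inequality, obtained by averaging the three-point identity, controls all the mappings and the equilibrium step together. No modulus of convexity of the dual space is needed, so uniform smoothness can be relaxed to smoothness. The conditions on the parameters are relaxed as well.
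\end{abstract}
\maketitle

\noindent{\bf Key words}: shrinking projection method, three-point identity, equilibrium problem, multivalued mapping.\\
\noindent{\bf 2020 Mathematics Subject Classification}: 47H09, 47H10, 47J25.

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Banach space $E$, and let $N(C)$ be the family of its nonempty subsets. For $T:C\to N(C)$ put
$$F(T)=\{p\in C:p\in Tp\},\qquad P_Tx=\{w\in Tx:\|x-w\|=\dist(x,Tx)\}.$$
We say that $T$ is \emph{closed} if $x_n\to z$ and $\dist(x_n,Tx_n)\to0$ together imply $z\in Tz$.

The solution set of the equilibrium problem for $F:C\times C\to\mathbb R$ is
$$EP(F)=\{z\in C:F(z,v)\ge0\text{ for all }v\in C\}.$$
The usual hypotheses on $F$ are that, for all $x,y,v\in C$,
\begin{enumerate}
\item[(A1)] $F(x,x)=0$;
\item[(A2)] $F(x,y)+F(y,x)\le0$;
\item[(A3)] $\limsup_{t\downarrow0}F(tv+(1-t)x,y)\le F(x,y)$;
\item[(A4)] $F(x,\cdot)$ is convex and lower semicontinuous.
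\end{enumerate}

Throughout, $E$ is smooth and uniformly convex, and hence reflexive. The duality mapping $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then a bijection \cite{cio}. Following Alber \cite{alber}, set
$$\phi(v,w)=\|v\|^2-2\langle v,Jw\rangle+\|w\|^2 .$$
The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive. It therefore has exactly one minimizer $\Pi_Kx$ on each nonempty closed convex set $K$. For nonempty sets $A,B$ let
$$\Phi(A,B)=\max\Big\{\sup_{b\in B}\inf_{a\in A}\phi(a,b),\ \sup_{a\in A}\inf_{b\in B}\phi(a,b)\Big\}.$$

\begin{defn}
A mapping $T:C\to N(C)$ with $F(T)\ne\emptyset$ is \emph{relatively quasi-nonexpansive} if
\begin{equation}\label{rqn}
\Phi(Tp,Tx)\le\phi(p,x)\qquad(p\in F(T),\ x\in C).
\end{equation}
\end{defn}

\noindent{\bf Remark}: Inequality \eqref{rqn} is the one applied in the main estimates of \cite{esl}, and for single valued $T$ it is the standard condition $\phi(p,Tx)\le\phi(p,x)$. Definition 1.2 of \cite{esl} is printed with the arguments transposed, as $\Phi(Tx,Tp)\le\phi(x,p)$. It has to be read as \eqref{rqn}: Example \ref{ex} shows that the theorem below is false under the transposed condition. In Hilbert spaces the two conditions coincide.
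\medskip

Eslamian's main result \cite[Theorem 3.1]{esl} is as follows.

\begin{thm}\label{source}
Suppose that $E$ is uniformly smooth and uniformly convex and that $F$ satisfies {\rm(A1)--(A4)}. For $i\ge1$ let $T_i:C\to N(C)$ be such that $P_{T_i}:C\to N(C)$ is closed and relatively quasi-nonexpansive, and suppose that $\cF=EP(F)\cap\bigcap_{i\ge1}F(T_i)$ is nonempty. Let $r_n>0$, $a_{n,i}\ge0$ and $\sum_{i\ge0}a_{n,i}=1$. Starting from $x_0\in C_0=C$, choose $z_{n,i}\in P_{T_i}x_n$ for $i\ge1$ and let
\begin{equation}\label{alg}
\begin{cases}
y_n=J^{-1}\big(a_{n,0}Jx_n+\sum_{i\ge1}a_{n,i}Jz_{n,i}\big),\\
u_n\in C,\quad F(u_n,v)+\frac1{r_n}\langle v-u_n,Ju_n-Jy_n\rangle\ge0\quad(v\in C),\\
C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}
\end{equation}
If $\liminf_n r_n>0$ and $\liminf_n a_{n,0}a_{n,i}>0$ for each $i\ge1$, then $x_n\to\Pi_{\cF}x_0$ in norm.
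\end{thm}

The shrinking projection method is due to Takahashi, Takeuchi and Kubota \cite{ttk}, and Takahashi and Zembayashi \cite{tz} adapted it to equilibrium problems in Banach spaces. The difficulty in Theorem \ref{source} is to recover each $z_{n,i}$ from an average which is formed in $E^*$ and then passed through a resolvent. In \cite{esl} this is done by moving to $E^*$ with the uniform continuity of $J$, applying a version for series of Xu's uniform convexity inequality \cite{xu,ckw}, and returning with the uniform continuity of $J^{-1}$. Uba's recent proofs for related schemes take the same route; see \cite[Theorem 3.2, Step 2]{uba1} and \cite[Lemmas 4.4 and 4.5]{uba2}. Kimura and Takahashi \cite{kimt} found an argument that needs no uniform smoothness. It relies on a theorem about projections onto Mosco convergent sets, and each of their averages contains just one mapping, whose value can then be solved for.

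In this paper we compare each $z_{n,i}$ with $u_n$ rather than with $x_n$. With $z_{n,0}=x_n$, the inequality defining $u_n$ gives directly
$$\sum_{i\ge0}a_{n,i}\,\phi(u_n,z_{n,i})\le\phi(p,x_n)-\phi(p,u_n)\qquad(p\in\cF).$$
This estimate shows both that $\cF\subset C_n$ and that the limit of $\{x_n\}$ lies in $\cF$. It replaces Xu's inequality, the uniform continuity of $J$ and $J^{-1}$, and the lemmas on properties of the resolvent. Of the projections we use only their definition, so neither Alber's inequalities nor Mosco convergence enters.

The ingredients have precedents. The three-point identity is that of Chen and Teboulle \cite{ct}. Weighted sums of it are familiar in optimization, in proximal steps with two centres \cite{gl} and in the Bregman variance decomposition \cite[Lemma 5]{deh}. From \cite{kimt} we take the ideas of inserting the limit point into the inequality defining $C_{n+1}$ and of imposing the parameter conditions only along subsequences.

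\section{Preliminaries}

The definition of $\phi$ gives
\begin{gather}
\phi(v,w)\ge(\|v\|-\|w\|)^2,\label{low}\\
2\langle v-u,Ju-Jw\rangle=\phi(v,w)-\phi(v,u)-\phi(u,w).\label{three}
\end{gather}
By the three-point identity \eqref{three}, each set $\{v:\phi(v,u)\le\phi(v,w)\}$ is closed and convex.

If $w_n\to w$, every weak$^*$ cluster point $\xi$ of the bounded sequence $\{Jw_n\}$ satisfies $\|\xi\|\le\|w\|$ and $\langle w,\xi\rangle=\|w\|^2$, so $\xi=Jw$. Hence $\langle v,Jw\rangle$ and $\phi(v,w)$ are jointly norm continuous in $(v,w)$.

Put $\Delta(v,w)=\|v\|^2+\|w\|^2-\frac12\|v+w\|^2$. Since $\phi(\cdot,x)-\|\cdot\|^2$ is affine,
\begin{equation}\label{mid}
\Delta(v,w)=\phi(v,x)+\phi(w,x)-2\phi\big(\tfrac{v+w}2,x\big)\qquad(x\in E).
\end{equation}

The next two lemmas are known, and we include their proofs. The assertion about $\phi$ in the first is due to Kamimura and Takahashi \cite{kamt}. The second is Minty's argument, as in \cite{bo}.

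\begin{lem}\label{uc}
Let $\{v_n\}$ be bounded. If $\Delta(v_n,w_n)\to0$ or $\phi(v_n,w_n)\to0$, then $v_n-w_n\to0$.
\end{lem}

\begin{proof}
The triangle inequality and \eqref{mid} with $x=w$ give
$$\tfrac12(\|v\|-\|w\|)^2\le\Delta(v,w)\le\phi(v,w),$$
so $\Delta(v_n,w_n)\to0$ in both cases. Arguing by subsequences, we may assume $\|v_n\|\to\rho$. Then $\|w_n\|\to\rho$ and $\|v_n+w_n\|\to2\rho$. The claim is clear if $\rho=0$. Otherwise apply the definition of uniform convexity to $v_n/\|v_n\|$ and $w_n/\|w_n\|$.
\end{proof}

\begin{lem}\label{minty}
Under {\rm(A1)--(A4)}, $EP(F)=\{z\in C:F(v,z)\le0\text{ for all }v\in C\}$, and this set is closed and convex.
\end{lem}

\begin{proof}
The right-hand side contains $EP(F)$ by (A2), and is closed and convex by (A4). Let $z$ belong to it, let $v\in C$, and put $v_t=tv+(1-t)z$ for $0<t<1$. Then
$$0=F(v_t,v_t)\le tF(v_t,v)+(1-t)F(v_t,z)\le tF(v_t,v),$$
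and (A3) gives $F(z,v)\ge0$.
\end{proof}

Finally, the choice of $u_n$ in \eqref{alg} is always possible, by the existence theorem of Blum and Oettli \cite{bo} in the form given in \cite{tz}: \emph{if $E$ is smooth, strictly convex and reflexive, $F$ satisfies {\rm(A1)--(A4)}, $r>0$ and $y\in E$, then some $u\in C$ satisfies $F(u,v)+\frac1r\langle v-u,Ju-Jy\rangle\ge0$ for all $v\in C$.} This result plays no part in the convergence argument.

\section{Main Result}

Since $a_{n,i}\ge a_{n,0}a_{n,i}$, the following theorem contains Theorem \ref{source}.

\begin{thm}\label{main}
Let $E$ be smooth and uniformly convex, and let $F$ satisfy {\rm(A1)--(A4)}. For $i\ge1$ let $T_i:C\to N(C)$ be such that $P_{T_i}:C\to N(C)$ is closed and relatively quasi-nonexpansive, and suppose that $\cF=EP(F)\cap\bigcap_{i\ge1}F(T_i)\ne\emptyset$. Let $r_n>0$ and $a_{n,i}\ge0$ satisfy
\begin{equation}\label{par}
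\sum_{i\ge0}a_{n,i}=1,\qquad\limsup_n r_n>0,\qquad\limsup_n a_{n,i}>0\quad(i\ge1).
\end{equation}
Then, for any $x_0\in C_0=C$ and any choices $z_{n,i}\in P_{T_i}x_n$, the iteration \eqref{alg} is well defined and $x_n\to\Pi_{\cF}x_0$ in norm.
\end{thm}

\begin{proof}
Every $p\in\cF$ satisfies $P_{T_i}p=\{p\}$, so \eqref{rqn} becomes
\begin{equation}\label{fejer}
\phi(p,w)\le\phi(p,x)\qquad(i\ge1,\ x\in C,\ w\in P_{T_i}x).
\end{equation}
Conversely, if $p\in C$ satisfies \eqref{fejer}, then taking $x=p$ forces $w=p$, so $p$ is a common fixed point. Thus $\cF$ consists of the points of $EP(F)$ satisfying \eqref{fejer}. It is therefore closed and convex, and $\Pi_{\cF}x_0$ is defined.

\medskip
\emph{Step 1: the basic inequality.} Suppose that $x_n$ has been constructed. Put $z_{n,0}=x_n$ and let $p\in\cF$. Then $\phi(p,z_{n,i})\le\phi(p,x_n)$ for all $i\ge0$. By \eqref{low}, $\sup_i\|z_{n,i}\|<\infty$, so the series $Jy_n=\sum_{i\ge0}a_{n,i}Jz_{n,i}$ and those below converge absolutely. Take $v=p$ in the inequality defining $u_n$. Since $F(u_n,p)\le0$, identity \eqref{three} gives
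\begin{align*}
0\le2\langle p-u_n,Ju_n-Jy_n\rangle
&=\sum_{i\ge0}a_{n,i}\big[\phi(p,z_{n,i})-\phi(p,u_n)-\phi(u_n,z_{n,i})\big].
\end{align*}
Hence
\begin{equation}\label{key}
d_n:=\sum_{i\ge0}a_{n,i}\,\phi(u_n,z_{n,i})\le\phi(p,x_n)-\phi(p,u_n).
\end{equation}
As $d_n\ge0$, induction shows that every $C_n$ is a closed convex set containing $\cF$. In particular the iteration is well defined.

\medskip
\emph{Step 2: convergence.} The numbers $h_n=\phi(x_n,x_0)=\min_{C_n}\phi(\cdot,x_0)$ are nondecreasing and at most $\phi(p,x_0)$. So they converge, and $\{x_n\}$ is bounded. For $m\ge n$ the midpoint of $x_m$ and $x_n$ lies in $C_n$, and \eqref{mid} gives
$$\Delta(x_m,x_n)\le h_m+h_n-2h_n=h_m-h_n.$$
By Lemma \ref{uc}, $\{x_n\}$ is a Cauchy sequence. Its limit $z$ lies in every $C_{n+1}$, so $\phi(z,u_n)\le\phi(z,x_n)\to0$, and the same lemma gives $u_n\to z$. By \eqref{key} and the continuity of $\phi$, it follows that $d_n\to0$.

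\medskip
\emph{Step 3: the limit.} Fix $i\ge1$. Along a subsequence on which $a_{n,i}$ is bounded away from $0$ we have $\phi(u_n,z_{n,i})\le d_n/a_{n,i}\to0$. Along it $z_{n,i}\to z$, and so $\dist(x_n,P_{T_i}x_n)\to0$. Closedness gives $z\in P_{T_i}z\subset T_iz$.

Next, $\|y_n\|^2\le\sum_{i\ge0}a_{n,i}\|z_{n,i}\|^2$ by convexity of the squared norm of $E^*$. Thus $\phi(u_n,y_n)\le d_n$, and $y_n\to z$. Let $v\in C$. Along a subsequence on which $r_n$ is bounded away from $0$,
$$F(v,u_n)\le-F(u_n,v)\le\frac1{r_n}\langle v-u_n,Ju_n-Jy_n\rangle\to0 .$$
So $F(v,z)\le0$ by (A4), and $z\in EP(F)$ by Lemma \ref{minty}.

We have shown that $z\in\cF$. Since $\phi(z,x_0)=\lim_nh_n\le\phi(p,x_0)$ for every $p\in\cF$, we conclude that $z=\Pi_{\cF}x_0$.
\end{proof}

The same proof gives Theorems 3.2 and 3.3 of \cite{esl}, again under the weaker hypotheses.

\begin{thm}\label{variant}
Let $E$, $F$, $r_n$ and $a_{n,i}$ be as in Theorem \ref{main}. Let $T_i:C\to N(C)$, $i\ge1$, be closed and relatively quasi-nonexpansive. Suppose that $\cF\ne\emptyset$ and that $T_ip=\{p\}$ for all $p\in\cF$ and $i\ge1$; the latter is automatic for single valued mappings. Then \eqref{alg} with $z_{n,i}\in T_ix_n$ is well defined, and $x_n\to\Pi_{\cF}x_0$ in norm.
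\end{thm}

\begin{proof}
Write $T_i$ for $P_{T_i}$ throughout the preceding proof.
\end{proof}

\noindent{\bf Remark}: Condition \eqref{par} allows $a_{n,0}=0$. It also allows a single mapping to be used at each step, provided that every mapping is used infinitely often, as in the controls of \cite{uba1,uba2}.
\medskip

The following example is independent of the proofs above. It justifies the order of the arguments in \eqref{rqn}.

\begin{exa}\label{ex}
Let $E$ be $\mathbb R^2$ with the $\ell^4$ norm, let $C=\{1\}\times[0,1]$, and identify $(1,t)$ with $t$. On $C$ we have
$$\phi(v,t)=f(v)-f(t)-f'(t)(v-t),\qquad f(t)=\sqrt{1+t^4},$$
where $f'$ is strictly increasing and $f'(0)=0$. Let $F=0$ and $r_n=1$, and let every $T_i$ be the single valued mapping
$$T0=1,\qquad Tt=\max\{t,\tfrac23\}\quad(0<t\le1).$$
Then $P_T=T$ and $\cF=[\frac23,1]$, and $T$ is closed because $|t-Tt|\ge\dist(t,\cF)$.

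The transposed condition $\phi(Tt,q)\le\phi(t,q)$ holds for all $q\in\cF$. For $t>0$ this is because $\phi(\cdot,q)$ decreases on $[0,q]$. For $t=0$ we have $\phi(1,q)-\phi(0,q)=\sqrt2-1-f'(q)<0$, since $f'(q)\ge f'(\frac23)=16/(3\sqrt{97})>\frac12$.

As $s\uparrow1$, the number $c=s-(f(s)-1)/f'(s)$ tends to $1/\sqrt2>\frac23$. Fix $s\in(0,1)$ with $c>\frac23$, and put $a=f'(s)/f'(1)$, $a_{n,0}=1-a$ and $a_{n,i}=2^{-i}a$ for $i\ge1$. These parameters are admissible in Theorem \ref{source}, and $u_n$ is determined by
$$f'(u_n)=(1-a)f'(x_n)+af'(Tx_n).$$
From $x_0=0$ we get $u_0=s$, $C_1=[c,1]$ and $x_1=c$. Since $Tc=c$, it follows that $x_n=u_n=c$ for all $n\ge1$. But $\Pi_{\cF}x_0=\frac23\ne c$.
\end{exa}

\section{Some Applications to Hilbert Spaces}

When $E$ is a Hilbert space, $J$ is the identity, $\phi(v,w)=\|v-w\|^2$, and $\Pi_K$ is the metric projection $P_K$. Moreover $\Phi$ is the square of the Hausdorff distance $H$, so \eqref{rqn} says that $T$ is quasi-nonexpansive: $H(Tp,Tx)\le\|p-x\|$. Theorem \ref{main} therefore takes the following form, which contains \cite[Theorem 4.1]{esl}.

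\begin{thm}
Let $E$ be a real Hilbert space and let $F$ satisfy {\rm(A1)--(A4)}. Suppose that each $P_{T_i}:C\to N(C)$ is closed and quasi-nonexpansive, that $\cF\ne\emptyset$, and that $r_n>0$ and $a_{n,i}\ge0$ satisfy \eqref{par}. Let $x_0\in C_0=C$ and
$$\begin{cases}
y_n=a_{n,0}x_n+\sum_{i\ge1}a_{n,i}z_{n,i},\qquad z_{n,i}\in P_{T_i}x_n,\\
u_n\in C,\quad F(u_n,v)+\frac1{r_n}\langle v-u_n,u_n-y_n\rangle\ge0\quad(v\in C),\\
C_{n+1}=\{v\in C_n:\|v-u_n\|\le\|v-x_n\|\},\\
x_{n+1}=P_{C_{n+1}}x_0 .
\end{cases}$$
Then $x_n\to P_{\cF}x_0$ in norm.
\end{thm}

\end{document}
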